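# Only Symmetry Can Hide Long Range Dependence from Excursion Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long range dependence (LRD) of an infinite-variance time series can be defined through the indicators of its excursion sets. For a subordinated Gaussian series $Z(k)=G(Y(k))$, these indicators may have short memory at every level, however close the Hurst index $H$ of $Y$ is to one. We ask how much memory stays hidden if excursion sets may also be intersected with their time shifts.

We show that the answer depends on $G$ only through its symmetry group. For vector-valued fractional Gaussian noise, the directions of $Y$ whose memory can be recovered are exactly those fixed by the linear symmetries of $G$ and normal to the orbit of the origin. Hence the threshold for LRD is always $H=1/2$ or $H=3/4$. For scalar $Y$, the value $3/4$ occurs only if $G$ is even, and three time points always suffice, whereas two do not. A pooled variance plot consistently estimates the resulting exponent in the scalar case, without knowledge of $G$.

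## 1. Introduction

The memory of a stationary time series $Z$ without second moments can be measured by the covariances of the indicators $\mathbf 1\{Z(k)>u\}$, as proposed by Kulik and Spodarev (2021). Oesting, Rapp and Spodarev (2022) call the resulting notion IE-LRD. They detect it by applying the variance plot to $\int \mathbf 1\{Z(k)>u\}\,\nu(du)$ for a finite measure $\nu$. Their test model is $Z(k)=\exp\{Y^2(k)/(2\alpha)\}$, where $Y$ is a fractional Gaussian noise (fGN). Although $Y$ is LRD for every $H>1/2$, this series is IE-LRD only for $H\ge 3/4$.

Other transformations hide more. The threshold is $H=1-1/(2q)$, where $q$ is the smallest Hermite rank of the indicators, and $q$ can be arbitrarily large, cf. Dehling and Taqqu (1989). Below this threshold no choice of $\nu$ helps.

However, an excursion set contains more information than its volume. It can be intersected with its own shifts, which gives the excursion set of a moving minimum. This leads to our question: *which transformations hide the memory of $Y$ from all finite intersections of shifted excursion sets?*

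For example, let $Y$ be a unit-variance fGN and
$$Z(k)=R(k)\operatorname{sgn}\big(Y(k)^3-2\log 2\cdot Y(k)\big),$$
with iid Pareto variables $R(k)$ independent of $Y$. Here $q=3$, so $Z$ is IE-LRD iff $H\ge5/6$. With two time points the threshold drops to $3/4$. With three it drops to $1/2$.

In this paper, we prove that only a symmetry of the transformation can prevent this collapse. Theorem 1 determines the recoverable directions of a latent series of any dimension. Theorem 2 shows that three time points suffice in dimension one.

The main difficulty is cancellation. The effect of the latent mean on an intersection is a signed sum over multigraphs. A time series does not allow us to vary the correlations on the edges independently, and for rational $H$ they even satisfy polynomial relations. We isolate the simple graphs by analytic continuation in the time points. A covering construction then shows that simple graphs carry all the information needed.

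Section 2 introduces the model and two tools. Section 3 contains the characterizations and shows that they are sharp. Section 4 applies them to the variance plot, and Section 5 compares them with earlier work. The three theorems are proved in Appendices A–C.

## 2. Preliminaries

### 2.1. Long Range Dependence and Subordinated Gaussian Processes

**Definition 1.** A stationary time series $X$ is *IE-LRD* if some finite measure $\nu$ on $\mathbb R$ satisfies
$$\sum_{k\ne0}\iint\big|\operatorname{Cov}(\mathbf 1\{X(0)>u\},\mathbf 1\{X(k)>v\})\big|\,\nu(du)\,\nu(dv)=\infty .$$

Throughout, $Y(k)\in\mathbb R^p$ has independent coordinates. Each is a centered, unit-variance, stationary Gaussian series with autocovariance function $\gamma$, where
$$\gamma(k)\sim c_0k^{-\eta},\qquad c_0>0,\quad \eta=1-2d\in(0,1). \tag{A}$$
Where stated, we also assume that there are constants $c_1,c_2,\dots$ with
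$$\gamma(k)=k^{-\eta}\big(c_0+c_1k^{-1}+\dots+c_sk^{-s}+O(k^{-s-1})\big)\quad\text{for every } s\ge 0. \tag{B}$$
Both conditions hold for fGN with $H=d+1/2>1/2$ and for FARIMA$(0,d,0)$. Under (A), the matrix $\Sigma=(\gamma(t_i-t_j))_{i,j}$ is invertible for distinct $t_i$ (Brockwell and Davis, 1991, Proposition 5.1.1).

We observe
$$Z(k)=G(Y(k),\xi(k)),$$
where $G$ is a real Borel function and the $\xi(k)$ are iid standard normal and independent of $Y$. The noise may be absent. Including it covers stochastic volatility and count models. We assume only that $Z(0)$ is not independent of $Y(0)$.

**Definition 2.** The *symmetry group* $\mathcal G$ consists of the Euclidean isometries $g$ of $\mathbb R^p$ such that $G(gy,\xi(0))$ and $G(y,\xi(0))$ have the same law for almost every $y$. We call $G$ *even* if $-I\in\mathcal G$. Put $K=\mathcal G\cap O(p)$. Let $\mathcal T$ be the set of $v\in\mathbb R^p$ such that, for some skew-symmetric $B$, the flow of the vector field $y\mapsto v+By$ lies in $\mathcal G$. Finally, put
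$$\mathcal N=\{v\in\mathbb R^p:\ Uv=v\text{ for all }U\in K,\ \ v\perp\mathcal T\}.$$

Thus $\mathcal T$ is the tangent space at $0$ of the $\mathcal G$-orbit of $0$. For $p=1$ we have $\mathcal T=\{0\}$, since invariance under all translations would make $Z(0)$ independent of $Y(0)$. In that case, $\mathcal N=\{0\}$ iff $G$ is even.

### 2.2. Local Transformations

**Definition 3.** A *local transformation with $r$ sites* is a series $W(k)=\phi(Z(k+t_1),\dots,Z(k+t_r))$, where $0\le t_1<\dots<t_r$ are integers and $\phi$ is Borel. For bounded $\phi$, let $M_W(\mu)$ be the mean of $W(0)$ when every $Y(k)$ is replaced by $Y(k)+\mu$. Put
$$b_W=\nabla M_W(0),\qquad Q_W=\nabla^2M_W(0).$$
Let $\mathcal V_r$ be the span of all $b_W$ with at most $r$ sites. We call $\mathcal V=\bigcup_r\mathcal V_r$ the space of *visible directions*.

Differentiating the Gaussian density gives $b_W=\mathbb E[W(0)\sum_{i,j}(\Sigma^{-1})_{ij}Y(t_j)]$. This is the integral of $\phi$ against a finite vector measure, and such a measure is determined by its values on orthants. Hence $\mathcal V_r$ is already spanned by the vectors $b_W$ of the *excursion products* $W(k)=\prod_i\mathbf 1\{Z(k+t_i)>u_i\}$.

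The next lemma is a version of the classical reduction principle. Write $\bar W_l$ for the mean of $W(1),\dots,W(l)$ and put $v_m(l)=l^{-1}\sum_{k=1}^lk^{-m\eta}$. Then $v_1$ and $v_2$ are regularly varying with indices $2d-1$ and $\max\{4d-2,-1\}$, and $v_2=o(v_1)$.

**Lemma 1.** *Let $W,W'$ be local transformations on the same sites, both bounded by $1$, and let $\tau=1+t_r$.*

(I) *We have $\operatorname{Var}(\bar W_l-\langle b_W,\bar Y_l\rangle)\le C\tau^2v_2(l)$ and $|b_W|\le C$. For $r\le3$, the constant depends only on $\gamma$ and $p$.*

(II) *If $\eta\le1/2$ and $b_W=0$, then $\operatorname{Var}\big(\bar W_l-\frac1{2l}\sum_{k=1}^lY(k)^TQ_WY(k)\big)=o(v_2(l))$.*

(III) *Let $\eta>1/2$. Suppose that $G$ is even, or that (B) holds and $b_W=0$. Then $\sum_k|\operatorname{Cov}(W(0),W'(k))|$ is bounded by a constant depending only on $\gamma$, $p$ and the sites.*

*Proof.* The residuals $W-\mathbb E[W|Y]$ and $W'-\mathbb E[W'|Y]$ are orthogonal to all functions of $Y$, and their auto- and cross-covariances vanish beyond lag $\tau$. They contribute $O(\tau/l)$ to the variances.

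Decompose $\mathbb E[W|Y]-\mathbb EW=W_1+W_2+\dots$ into Wiener chaoses. If $X,X'$ are jointly Gaussian standard vectors with cross-covariance matrix $R$, and $f$ has Hermite rank at least $m$, then
$$|\operatorname{Cov}(f(X),g(X'))|\le\|R\|^m\|f\|_2\|g\|_2. \tag{2.1}$$
This is Mehler's formula after a singular value decomposition of $R$, cf. Arcones (1994, Lemma 1). So the chaoses of order at least $m$ have covariances bounded by $C\tau^m(1+|k|)^{-m\eta}$. Here $C$ depends on the sites only through $r$ and $\|\Sigma^{-1}\|$. For $r\le3$, the norm $\|\Sigma^{-1}\|$ is uniformly bounded, because every limit of such matrices is block diagonal with invertible blocks.

Let $\beta_i$ and $Q_{ij}$ be the first and second derivatives of the mean of $W(0)$ under separate shifts of the $Y(t_i)$. Then $\sum_i\beta_i=b_W$, $\sum_{i,j}Q_{ij}=Q_W$ and $|\beta_i|\le C$. Moreover,
$$W_1(k)=\sum_i\langle\beta_i,Y(k+t_i)\rangle,\qquad W_2(k)=\frac12\sum_{i,j}Y(k+t_i)^TQ_{ij}Y(k+t_j)-\text{const}.$$
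The sample mean of $W_1-\langle b_W,Y\rangle$ telescopes and has variance $O(\tau^2/l^2)$. This proves (I).

Up to a constant, $W_2-\frac12Y^TQ_WY$ is a sum of products of two Gaussian factors, one of which is an increment of $Y$. Since $\gamma(k+t)-\gamma(k)=o(k^{-\eta})$, its autocovariance is $o(k^{-2\eta})$. For $\eta\le1/2$ we have $\sum_kk^{-2\eta}=\infty$, and (II) follows.

In (III) only the first chaos remains to be treated. If $G$ is even, then $W_1=0$. Otherwise (B) and $\sum_i\beta_i=0$ give $\sum_{i,j}\langle\beta_i,\beta_j'\rangle\gamma(k+t_j-t_i)=O(|k|^{-1-\eta})$. ∎

By (I), a vector $b$ is visible iff the latent average $\langle b,\bar Y_l\rangle$ equals the centered average of a bounded local transformation, up to an error of smaller order.

### 2.3. Diagrams

For a level $u$, put
$$a_u(y)=\mathbb P(G(y,\xi(0))>u)-\mathbb P(Z(0)>u),\qquad \hat a_u(\mu)=\mathbb E\,a_u(Y(0)+\mu).$$
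The functions $\hat a_u$ are real analytic, vanish at $0$, and are not all identically zero. Gaussian convolution is injective on bounded functions and commutes with isometries. Therefore
$$g\in\mathcal G\iff \hat a_u\circ g=\hat a_u\ \text{ for all }u\in\mathbb Q. \tag{2.2}$$

A *diagram* $\Gamma$ is a finite multigraph, possibly with loops, whose vertices are labelled by levels. To obtain its *value* $[\Gamma](\mu)$, place the tensor $\nabla^m\hat a_u(\mu)$ at each vertex of degree $m$ and label $u$, and contract along the edges. We write $|\Gamma|$ for the number of edges. A diagram is *simple* if it has neither loops nor parallel edges. If unattached half-edges (*legs*) are allowed, the value is a tensor with one index per leg.

Fix levels $u_1,\dots,u_r$. Let $X_1,\dots,X_r$ be jointly Gaussian standard vectors with $\operatorname{Cov}(X_i,X_j)=\rho_{ij}I$, and put $F(\rho,\mu)=\mathbb E\prod_ia_{u_i}(X_i+\mu)$. For $\rho_{ij}=\gamma(t_j-t_i)$, this is the function $M_W$ of the *centered product*
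$$W(k)=\prod_i\big(\mathbf 1\{Z(k+t_i)>u_i\}-\mathbb P(Z(0)>u_i)\big).$$
On the Gaussian density, $\partial/\partial\rho_{ij}$ acts as $\nabla_{x_i}\cdot\nabla_{x_j}$. So Taylor's formula at $\rho=0$ gives the familiar diagram expansion
$$F(\rho,\mu)=\sum_{|\Gamma|\le e}[\Gamma](\mu)\prod_{i<j}\frac{\rho_{ij}^{n_{ij}}}{n_{ij}!}+O(|\rho|^{e+1}). \tag{2.3}$$
The sum runs over loopless diagrams on the given vertices, and $n_{ij}$ counts the edges between $i$ and $j$. As $F$ is smooth near $\rho=0$, the expansion may be differentiated in $\mu$.

**Lemma 2.** *There are $u$ and $j\ge0$ such that $W(k)=\mathbf 1\{\min(Z(k),Z(k+j))>u\}$ has $Q_W\ne0$.*

*Proof.* Choose $u$ with $\hat a_u\not\equiv0$, and let $q\ge1$ be minimal with $\nabla^q\hat a_u(0)\ne0$. Two vertices with label $u$ joined by $m$ edges have the value $|\nabla^m\hat a_u|^2$. By (2.3),
$$\Delta_\mu F(\rho,0)=\frac{2\rho^{q-1}}{(q-1)!}|\nabla^q\hat a_u(0)|^2+O(\rho^q).$$
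This is nonzero at $\rho=\gamma(j)$ for large $j$. Expanding the centered product gives the claim. ∎

## 3. Visible Directions under LRD

Our main result identifies the visible directions. It is proved in Appendix A.

**Theorem 1.** *Assume (B). Then $\mathcal V=\mathcal N$ for every $p$ and every $G$.*

In particular, if $G$ has no symmetry, every coordinate of $\bar Y_l$ can be recovered from the scalar series $Z$. This holds even if $Z$ takes only two values.

For $p=1$, condition (B) is unnecessary and we can count the sites. Let $H_m$ be the Hermite polynomials and put
$$S=\{m\ge0:\ \mathbb E[H_m(Y(0))\,|\,Z(0)]\text{ is not a.s. zero}\},$$
$$W_{u,i,j}(k)=\mathbf 1\{\min(Z(k),Z(k+i),Z(k+j))>u\},\qquad 0\le i\le j .$$

**Theorem 2.** *Let $p=1$ and assume only (A).*

(I) *$\mathcal V_1\ne\{0\}$ iff $1\in S$.*

(II) *$\mathcal V_2\ne\{0\}$ iff $S$ contains two consecutive integers.*

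(III) *$\mathcal V_3=\mathcal V$. This space is nonzero iff $S$ contains an odd integer, that is, iff $G$ is not even. In this case $b_W\neq0$ for some $W=W_{u,i,j}$.*

The proof is in Appendix B. Together, the two theorems reduce the infinitely many thresholds $H=1-1/(2q)$ to two.

**Corollary 1.** *Assume (B) or $p=1$.*

(I) *If $\mathcal N\ne\{0\}$, some excursion product is IE-LRD and satisfies $\operatorname{Var}(\bar W_l)\sim c\,l^{2d-1}$ with $c>0$.*

(II) *If $\mathcal N=\{0\}$, every bounded local transformation satisfies $\operatorname{Var}(\bar W_l)=O(v_2(l))$. An IE-LRD local transformation, bounded or not, exists iff $d\ge1/4$.*

*Proof.* A $\{0,1\}$-valued series with $l\operatorname{Var}(\bar W_l)\to\infty$ is IE-LRD, as one sees with $\nu=\delta_{1/2}$. Since $\mathcal V=\mathcal N$, Lemma 1(I) gives (I) and the variance bound in (II). Now let $\mathcal N=\{0\}$. For $d\ge1/4$, Lemmas 1(II) and 2 give an indicator with $l\operatorname{Var}(\bar W_l)\asymp lv_2(l)\to\infty$. For $d<1/4$ and any local transformation $W$, apply Lemma 1(III) to $\mathbf 1\{W>u\}$ and $\mathbf 1\{W>v\}$. The bound is uniform in $u$ and $v$, so $W$ is not IE-LRD. ∎

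**Remark 1.**

(I) For $Z=\exp\{Y^2/(2\alpha)\}$, no local transformation lowers the threshold $H=3/4$. Once local transformations are allowed, no other $G$ has a higher threshold.

(II) For $p\ge2$, evenness is not the only obstruction. The function $\exp\{y_1^3-3y_1y_2^2\}$ is not even. It is invariant under rotation by $2\pi/3$, so $\mathcal N=\{0\}$.

We next show that two sites do not suffice, that the lags cannot be bounded in advance, and that a bound on the number of sites is special to $p=1$.

**Proposition 1.**

(I) *Let $p=1$ and $h\in\mathbb N$. There is a non-even $G$ such that $\mathcal V_2=\{0\}$ and $b_W=0$ whenever $t_r-t_1\le h$.*

(II) *Let $p=2$, $r\in\mathbb N$, and assume (B). There is a $G$ with $\mathcal V_r=\{0\}\ne\mathcal V$.*

*In both cases, $Z$ can be chosen with infinite variance.*

*Proof.* Given $a:\mathbb R^p\to[-1,1]$, let $Z(k)=\sigma(k)R(k)$. Conditionally on $Y$, the signs $\sigma(k)$ are independent with mean $a(Y(k))$. The $R(k)$ are iid Pareto variables, independent of everything else. Then $M_W(\mu)$ is a linear combination of the functions $M_T(\mu)=\mathbb E\prod_{t\in T}a(Y(t)+\mu)$ with $T\subset\{t_1,\dots,t_r\}$.

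(I) Let $a$ be odd. If $|T|$ is even, then $M_T$ is even and $M_T'(0)=0$. If $|T|$ is odd, then $M_T'(0)$ is an odd continuous function of $a$. Apply the Borsuk–Ulam theorem on the sup-norm unit sphere of a space of bounded continuous odd functions of sufficiently large finite dimension. It gives an $a\ne0$ with $M_T'(0)=0$ for all $T\subset\{0,\dots,h\}$. Both claims follow by stationarity.

(II) In polar coordinates, take $a=\frac12(\cos2\vartheta+\cos(2r+1)\vartheta)$. A symmetry fixes the origin, which is the only essential discontinuity of $a$. So it has the form $\vartheta\mapsto\pm\vartheta+\alpha$ with $2\alpha\equiv(2r+1)\alpha\equiv0\pmod{2\pi}$. Hence $\mathcal G=\{I,\operatorname{diag}(1,-1)\}$, and Theorem 1 gives $\mathcal V=\mathbb R\times\{0\}$.

By rotation invariance of $Y$, each angular frequency of $M_T$ is a sum of $|T|$ numbers from $\{\pm2,\pm(2r+1)\}$. For $|T|\le r$, no such sum equals $\pm1$. Thus $\nabla M_T(0)=0$. ∎

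## 4. Consistency of a Pooled Variance Plot

Let $p=1$. The useful level and lags depend on the unknown $G$, so we pool over all of them.

For a sample $W(1),\dots,W(n)$, let $S_l^2(W)$ be the empirical variance of its $n-l+1$ overlapping block means of length $l$, with divisor $n-l+1$. Fix any finite measure $\nu$ that charges every open interval. From $Z(1),\dots,Z(2n)$, compute
$$\mathbf S_l^2=\sum_{0\le i\le j\le n}2^{-j}\int S_l^2(W_{u,i,j})\,\nu(du).$$
For fixed $\lambda>1$, let $\hat\theta_n$ be the least squares slope of $\log\mathbf S_l^2$ on $\log l$ over $n_1\le l\le\lambda n_1$.

**Theorem 3.** *Let $p=1$ and assume (A). If $n_1\to\infty$ and $n_1/n\to0$, then*
$$\hat\theta_n\ \xrightarrow{\ \mathbb P\ }\ \theta^*=\begin{cases}2d-1,&G\text{ not even},\\ \max\{4d-2,-1\},&G\text{ even}.\end{cases}$$

The proof is in Appendix C.

**Remark 2.**

(I) By Lemma 1(I), no bounded local transformation has a variance exponent larger than $\theta^*$. So one fixed $\nu$ attains the largest possible slope for every $G$.

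(II) The admissible windows do not depend on $d$. The proof does not use the consistency theorem of Oesting et al. (2022), whose windows do.

(III) The slope alone does not tell us whether $G$ is even. It estimates the strongest visible memory.

## 5. Discussion

Dehling and Taqqu (1989) introduced the Hermite rank of the class of indicators. Kulik and Spodarev (2021) relate such ranks to IE-LRD and to limit theorems for excursion volumes. These are one-site results, and Theorem 2(I) restates the definition of rank one. The description of ranks by derivatives under a level shift goes back to Ho and Hsing (1997).

Bai and Taqqu (2018) show that a rank above one is destroyed by a small shift of the latent series. An observer cannot perform this shift. Our results keep the model fixed and determine what can be achieved from the data alone.

The closest statistical results concern quadratic statistics. Giraitis and Taqqu (1999) find that the Whittle estimator for polynomial $G$ is governed by shift derivatives of two-site products. Clausel et al. (2013) obtain a Rosenblatt term in wavelet scalograms, and a Gaussian term when two consecutive Hermite coefficients are nonzero. The computations behind Lemma 2 and Theorem 2(II) are essentially those of these papers. Proposition 1 shows that two sites cannot settle our question. To our knowledge, Theorems 1 and 2(III), and the estimator based on them, are new. A dichotomy of the same kind is known in quantum field theory: a scalar local function of a free Bose field generates either the algebra of the field or that of its Wick square (Langerholc and Schroer, 1965).

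The correspondence between diagrams and orthogonal invariants is classical, see Weyl (1946) and Szegedy (2007). Assaad (2026) uses it to identify polynomials from correlated Gaussian moments. There the covariance matrices can be chosen so that all diagrams are separated by interpolation. That freedom is absent here, and Lemmas 3 and 4 replace it. The idea of substituting a combination of simple graphs for an edge is that of the connectors of Lovász and Szegedy (2009). The last step of Appendix A uses a known fact about gradients of invariants, cf. Procesi and Schwarz (1985), whose short proof we include.

We do not know whether (B) can be dropped for $p\ge2$. We also make no finite-sample claims. By Proposition 1, the informative lags can be arbitrarily long.

## Appendix A. Proof of Theorem 1

Fix a vector $v\perp\mathcal V$. We write $\partial_v$ for the derivative in $\mu$ in direction $v$, evaluated at $\mu=0$. The two lemmas below show that $\partial_v[\Gamma]=0$ for every diagram.

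**Lemma 3.** *Under (B), we have $\partial_v[\Gamma_0]=0$ for every simple diagram $\Gamma_0$.*

*Proof.* Let $\Gamma_0$ have $r$ vertices and $e$ edges, and fix integers $0\le t_1<\dots<t_r$. Consider the centered product with the levels of $\Gamma_0$ at the sites $Nt_1,\dots,Nt_r$. Since $v\perp\mathcal V$, formula (2.3) gives
$$0=\sum_{|\Gamma|\le e}\partial_v[\Gamma]\prod_{i<j}\frac{\gamma(N(t_j-t_i))^{n_{ij}}}{n_{ij}!}+o(N^{-\eta e}),\qquad N\to\infty .$$
After inserting (B), the right-hand side is a finite combination of powers $N^{-x}$ with $x\le\eta e$, plus $o(N^{-\eta e})$. The coefficient of each power must vanish. For $N^{-\eta e}$ this reads
$$\sum_{\Gamma,s:\ \eta|\Gamma|+|s|=\eta e}c_{\Gamma,s}\,\partial_v[\Gamma]\prod_{i<j}(t_j-t_i)^{-\eta n_{ij}-s_{ij}}=0. \tag{A.1}$$
Here the $s_{ij}$ are nonnegative integers with sum $|s|$. The constants $c_{\Gamma,s}$ do not depend on $t$, and $c_{\Gamma_0,0}=c_0^e\ne0$.

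The left-hand side of (A.1) is homogeneous, translation invariant and continuous in $t$. So it vanishes for all real $t_1<\dots<t_r$. The identity therefore persists under analytic continuation along any path in $\{t\in\mathbb C^r:t_i\ne t_j\text{ for }i\neq j\}$.

For $i<j$, move $t_j$ through the upper half-plane to a point near $t_i$, go once around $t_i$, and return along the same path. The difference $t_j-t_i$ winds once around zero, and all other differences have winding number zero. Thus each term of (A.1) is multiplied by $\omega^{n_{ij}}$, where $\omega=\exp(-2\pi\mathrm i\eta)\ne1$. Subtracting the original identity multiplies each term by $\omega^{n_{ij}}-1$.

Do this successively for all $e$ edges of $\Gamma_0$. A term can survive only if $n_{ij}\ge1$ on each of these edges. As $|\Gamma|\le e$, this forces $\Gamma=\Gamma_0$ and $s=0$. Hence $(\omega-1)^ec_0^e\,\partial_v[\Gamma_0]=0$. ∎

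**Lemma 4.** *For every diagram $\Gamma$, some finite linear combination of values of simple diagrams equals $[\Gamma](\mu)+O(|\mu|^2)$.*

*Proof.* Let $E_0=\{w:\langle w,\nabla\hat a_u\rangle\equiv0\text{ for all }u\}$, and let $\Pi$ be the orthogonal projection onto $E=E_0^\perp$. Contraction with a vector of $E_0$ annihilates every vertex tensor. Hence inserting $\Pi$ into an edge does not change the value of a diagram. We shall approximate $\Pi$ by simple diagrams with two legs.

*Step 1: covers.* Consider a network of tensors with nonzero value and a set $J$ of oriented edges. Cutting these edges gives an operator $L$ on $(\mathbb R^p)^{\otimes J}$ whose trace is that value. So $L$ is not nilpotent, and $\operatorname{tr}L^s\ne0$ for some $s\ge2$. The number $\operatorname{tr}L^s$ is the value of a new network. It consists of $s$ copies of the old one, in which each edge of $J$ leads from copy $h$ to copy $h+1$ modulo $s$.

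*Step 2: a simple graph with nonzero value.* Let $0\ne w\in E$. By analyticity, there are $u$ and $m\ge0$ such that the contraction $A_w$ of $\nabla^{m+1}\hat a_u(0)$ with $w$ is nonzero. Take a left and a right vertex, each carrying $A_w$. Join them by $m$ edges with colors $1,\dots,m$, oriented from left to right. This network has the value $|A_w|^2>0$.

For $c=1,\dots,m$ in turn, apply Step 1 to the set of all edges of color $c$. The graph remains bipartite, with exactly one edge of each color at each vertex. In round $c$, the edges of color $c$ join different copies and all other edges stay within a copy. So afterwards no edge of color $c$ is parallel to another edge. Later rounds preserve this, because parallel edges of a cover project to parallel edges. We end with a simple graph of nonzero value that carries $A_w$ at every vertex.

*Step 3: a positive definite matrix.* Remove the vectors $w$. This leaves a simple diagram with one leg at each vertex, whose value $T$ at $\mu=0$ satisfies $T(w,\dots,w)\ne0$. Take two copies and join corresponding legs, except for the first pair. The result is a simple diagram with two legs at distinct vertices. Its value $R_w(\mu)$ is a symmetric positive semidefinite matrix that vanishes on $E_0$, and
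$$w^TR_w(0)w=|T(w,\cdot,\dots,\cdot)|^2>0 .$$
Hence a finite sum $R(\mu)$ of such matrices is positive definite on $E$ at $\mu=0$.

*Step 4: substitution.* Let $\chi$ be the characteristic polynomial of $R(0)|_E$, and put $f(x)=1-\chi(x)^2/\chi(0)^2$. Then $f(0)=0$, and the Cayley–Hamilton theorem gives
$$f(R(\mu))=\Pi+O(|\mu|^2).$$
Insert $f(R(\mu))$ into every edge of $\Gamma$, including the loops. This changes the value by $O(|\mu|^2)$. After expansion, each edge is replaced by a nonempty chain of simple two-legged diagrams. All resulting diagrams are simple. ∎

*Proof of Theorem 1.* Let $g\in\mathcal G$. The series $(Y(k)+g\mu)_k$ and $(g(Y(k)+\mu))_k$ have the same law, so $M_W\circ g=M_W$ for every bounded local transformation. Differentiating at $0$ shows that $b_W$ is fixed by $K$ and orthogonal to $\mathcal T$. Thus $\mathcal V\subset\mathcal N$.

For the converse, let $v\in\mathcal N$ be orthogonal to $\mathcal V$. We show that $v\in\mathcal T$, which forces $v=0$.

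Enumerate the tensors $\nabla^m\hat a_u(\mu)$ with $u\in\mathbb Q$ and $m\ge0$. Let $\mathbf A(\mu)$ be the list of the first $n$ of them. It lies in a finite-dimensional Euclidean space on which $O(p)$ acts orthogonally. By (2.2) and analyticity, the stabilizers of $\mathbf A(0)$ decrease to $K$ as $n\to\infty$. A decreasing sequence of compact Lie groups is eventually constant, so we may take $n$ so large that the stabilizer equals $K$.

By the first fundamental theorem for $O(p)$, every invariant polynomial on this space is a linear combination of complete contractions (Weyl, 1946; Szegedy, 2007). At $\mathbf A(\mu)$, these contractions are values of diagrams. Lemmas 3 and 4 therefore give
$$\langle\nabla h(\mathbf A(0)),\partial_v\mathbf A\rangle=0 \tag{A.2}$$
for every invariant polynomial $h$. By $C^1$-approximation on a ball and averaging over $O(p)$, (A.2) holds for every smooth invariant $h$.

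Let $\mathbf n$ be the component of $\partial_v\mathbf A$ normal to the orbit of $\mathbf A(0)$. The entries of $\partial_v\mathbf A$ are contractions of $K$-fixed tensors with the $K$-fixed vector $v$. So $\mathbf n$ is fixed by $K$, and $\mathbf n(U\mathbf A(0))=U\mathbf n$ defines a smooth normal field along the orbit.

Let $\pi$ be the nearest-point projection onto the orbit. Near the orbit put $h(z)=\langle z-\pi(z),\mathbf n(\pi(z))\rangle$, and extend $h$ by a cutoff in the distance to the orbit. This function is smooth and invariant, and its gradient at $\mathbf A(0)$ is $\mathbf n$. Now (A.2) gives $|\mathbf n|^2=0$.

Thus $\partial_v\mathbf A$ is tangent to the orbit. The tangent vectors are the lists of Taylor tensors at $0$ of the functions $\langle B\mu,\nabla\hat a_u(\mu)\rangle$, with $B$ skew-symmetric. So there is a skew-symmetric $B$ for which the first $n$ Taylor tensors, in our enumeration, of the functions
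$$\mu\mapsto\langle v+B\mu,\nabla\hat a_u(\mu)\rangle,\qquad u\in\mathbb Q,$$
vanish. The admissible matrices $B$ form nonempty affine spaces that decrease with $n$, so one $B$ works for all $n$. By analyticity, these functions then vanish identically. Hence the flow of $v+B\mu$ preserves each $\hat a_u$, and (2.2) gives $v\in\mathcal T$. ∎

## Appendix B. Proof of Theorem 2

For bounded Borel $\psi$, put $\alpha_m=\mathbb E[\psi(Z(0))H_m(Y(0))]$. This is the $m$-th derivative at $0$ of $\mu\mapsto\mathbb E\psi(G(Y(0)+\mu,\xi(0)))$. Also, $m\in S$ iff the functional $\psi\mapsto\alpha_m$ is nonzero. For $W=\psi(Z)$ we have $b_W=\alpha_1$, which proves (I).

For $W(k)=\psi(Z(k))\psi'(Z(k+j))$, Mehler's formula gives
$$b_W=\sum_{m\ge0}\frac{\gamma(j)^m}{m!}\big(\alpha_{m+1}\alpha_m'+\alpha_m\alpha_{m+1}'\big). \tag{B.1}$$
Termwise differentiation is justified because $|\gamma(j)|<1$ and the $m$-th derivatives are $O(\sqrt{m!})$, uniformly in $\mu$.

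If $S$ contains no consecutive integers, (B.1) always vanishes, so $\mathcal V_2=\{0\}$. If $m,m+1\in S$, some $\psi$ has $\alpha_m\alpha_{m+1}\ne0$, since a vector space is not the union of two proper subspaces. With $\psi'=\psi$, (B.1) is a nonzero power series in $\gamma(j)$. It is therefore nonzero for large $j$. This proves (II).

We turn to (III). The function $G$ is even iff all $a_u$ are even, which holds iff $S$ contains no odd integer. In that case every $M_W$ is even, and $\mathcal V=\{0\}$.

Otherwise, fix $u$ such that $a_u$ is not even. Put $\alpha_m=\hat a_u^{(m)}(0)$ and $S_u=\{m:\alpha_m\ne0\}$. Then $S_u$ contains an odd number $q$. Suppose, for a contradiction, that $b_W=0$ for all $W=W_{u,i,j}$. The same is then true for all centered products at level $u$ with at most three sites. In particular $\alpha_0=\alpha_1=0$, and by (B.1), $S_u$ contains no consecutive integers.

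A loopless diagram on three vertices is determined by its degrees $(e_1,e_2,e_3)$. The triples that occur are those with even sum that satisfy the triangle inequalities. The derivative of the value at $0$ is
$$D(e_1,e_2,e_3)=\alpha_{e_1+1}\alpha_{e_2}\alpha_{e_3}+\alpha_{e_1}\alpha_{e_2+1}\alpha_{e_3}+\alpha_{e_1}\alpha_{e_2}\alpha_{e_3+1}.$$
At most one summand is nonzero, because $S_u$ has no consecutive integers.

Call a triple *active* if it occurs and $D\ne0$. For example, $(q-1,q,q)$ is active. Let $2N$ be the smallest sum of an active triple. Among the active triples with this sum, call those with the smallest $e_3$ *extremal*. An extremal triple satisfies $e_1,e_2\ge e_3$ by symmetry, and $e_3\ge1$ since $\alpha_0=\alpha_1=0$.

**Claim.** *All extremal triples have the same value of $D$.*

For an extremal triple, $D=\alpha_x\alpha_y\alpha_z$, where $(x,y,z)\in S_u^3$ is obtained by adding $1$ to one of the degrees. By symmetry we may assume $x\le y$. The index $z$ is the unique element of $S_u\cap\{e_3,e_3+1\}$. So $z$ and $x+y=2N+1-z$ are common to all extremal triples. With $\varepsilon=e_3+1-z\in\{0,1\}$, the triangle inequality gives
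$$x,y\in S_u,\qquad e_3\le x\le y\le x+e_3+\varepsilon,\qquad x+y+z\text{ odd}. \tag{B.2}$$
Conversely, any pair $(x,y)$ satisfying (B.2) yields the active triple $(x,y-\varepsilon,e_3)$, whose sum is $x+y+z-1$.

Suppose that two extremal triples give different pairs. Then $x<x'\le y'<y$ and $x+y=x'+y'$. If $x+y$ is even, the pair $(x,x)$ satisfies (B.2). If $x+y$ is odd, then $x'$ and $y'$ have opposite parity, so one of $(x,x')$ and $(x,y')$ satisfies (B.2). In both cases we obtain an active triple with sum less than $2N$. This is impossible, and the claim follows.

Finally, consider the centered product at the sites $0,j,Lj$, where $L\ge2$ is an integer. Its vector $b_W$ vanishes. Differentiate (2.3) with $e=N$, divide by $\gamma(j)^N$, and let $j\to\infty$. By (A),
$$\sum_{n_{12}+n_{13}+n_{23}=N}\frac{D(e_1,e_2,e_3)}{n_{12}!\,n_{13}!\,n_{23}!}\,L^{-\eta n_{13}}(L-1)^{-\eta n_{23}}=0 .$$
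Recall that $e_3=n_{13}+n_{23}$. Multiply by $L^{\eta e_3^*}$, where $e_3^*$ is the extremal value of $e_3$, and let $L\to\infty$. Only the extremal triples remain. By the claim, their terms are nonzero and have the same sign, a contradiction. ∎

## Appendix C. Proof of Theorem 3

Put $v=v_1$ if $G$ is not even, and $v=v_2$ if it is. Then $v$ is regularly varying with index $\theta^*$. We distinguish three cases:

- (a) $G$ is not even.
- (b) $G$ is even and $\eta\le1/2$.
- (c) $G$ is even and $\eta>1/2$.

For $W=W_{u,i,j}$, Lemma 1 gives
$$\mathbb ES_l^2(W)\le\operatorname{Var}(\bar W_l)\le C(1+j)^2v(l),\qquad \operatorname{Var}(\bar W_l)/v(l)\to\sigma_W^2. \tag{C.1}$$
Up to a positive factor, $\sigma_W^2$ equals $b_W^2$ in case (a), $Q_W^2$ in case (b), and $\sum_k\operatorname{Cov}(W(0),W(k))$ in case (c).

**Lemma 5.** *If $l\to\infty$ and $l/n\to0$, then $S_l^2(W)/v(l)\to\sigma_W^2$ in $L^1$.*

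*Proof.* Let $F_k$ be the mean of $W-\mathbb EW$ over the block starting at $k$, divided by $\sqrt{v(l)}$. We show that $F_k$ can be approximated in $L^2$, with arbitrarily small asymptotic error, by a centered stationary sequence $\tilde F_k$ that has bounded fourth moments and satisfies
$$\operatorname{Cov}(\tilde F_1^s,\tilde F_{1+k}^s)\to0,\qquad s=1,2,\quad\text{as } l\to\infty,\ k/l\to\infty. \tag{C.2}$$
This suffices. Since $l/n\to0$, the averages of $\tilde F_k$ and $\tilde F_k^2$ over $k\le n-l+1$ then have variances tending to zero. Moreover, $\mathbb E|F_k^2-\tilde F_k^2|\le\|F_k-\tilde F_k\|_2\|F_k+\tilde F_k\|_2$.

In cases (a) and (b), Lemma 1 lets us take for $\tilde F_k$ a multiple of the normalized block mean of $H_1(Y)$ or $H_2(Y)$, respectively. In (a), $\tilde F$ is Gaussian with covariance $O((l/k)^\eta)$ for $k\ge2l$, which gives (C.2). In (b), use Wick's formula. For $k\ge 2l$, an edge between the two blocks contributes $O(k^{-\eta})$, and an edge within a block contributes $O(l^{-\eta})$ after averaging. Every term has at least two edges between the blocks. Since $v_2(l)\ge l^{-2\eta}$, both covariances are $O((l/k)^{2\eta})$.

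In case (c), expand $W$ in the chaoses of $(Y,\xi)$ and truncate at a fixed order. By (2.1), the error in $F_k$ is small uniformly in $l$ when this order is large. The first chaos is a finite moving average of $\xi$. The underlying Gaussian vector series has square-summable covariances, so each higher chaos component of $\tilde F_1$ is asymptotically normal (Breuer and Major, 1983; Arcones, 1994, Theorem 4).

For $k\ge2l$, the covariances between components of $\tilde F_1$ and $\tilde F_{1+k}$ are $O(\sum_{h\ge l}h^{-2\eta})=o(1)$. By the Peccati–Tudor theorem, asymptotically normal variables in fixed chaoses with convergent covariances are jointly asymptotically normal (Nourdin and Peccati, 2012, Theorem 6.2.3). So $\tilde F_1$ and $\tilde F_{1+k}$ are asymptotically independent along every sequence $k\ge2l$. By hypercontractivity, all moments are bounded in each of the three cases. This gives (C.2). ∎

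*Proof of Theorem 3.* Lemma 5, (C.1) and dominated convergence show that, whenever $l\to\infty$ and $l/n\to0$,
$$\mathbf S_l^2/v(l)\to\sigma^2:=\sum_{0\le i\le j}2^{-j}\int\sigma^2_{W_{u,i,j}}\,\nu(du)\quad\text{in }L^1. \tag{C.3}$$

We check that $\sigma^2>0$. Both $b_W$ and $Q_W$ are right-continuous in $u$. So in cases (a) and (b), Theorem 2(III) and Lemma 2 give lags for which $\sigma_W^2>0$ on an interval of levels. In case (c), the autocovariances of $W_{u,0,0}$ are nonnegative, because only even powers of $\gamma$ occur in Mehler's formula. Hence $\sigma_W^2>0$ whenever $0<\mathbb P(Z(0)>u)<1$, which again holds on an interval.

It remains to make (C.3) uniform over the window. Put $D_l=l\sqrt{(n-l+1)/n}\;\mathbf S_l$. The quantity $l\sqrt{n-l+1}\,S_l(W)$ is the Euclidean distance from the vector of block sums to the constant vectors. This distance is a seminorm, and it does not increase when coordinates are deleted. Splitting each block in two and applying Minkowski's inequality gives
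$$D_{l+h}\le D_l+D_h,\qquad l+h\le n .$$
By (C.1), $\mathbb ED_h\le Ch\sqrt{v(h)}$. The function $hv(h)$ is increasing. So for $\delta\in(0,1)$, the binary expansion of $h$ yields
$$\mathbb E\max_{h\le\delta n_1}D_h\le\sum_{2^s\le\delta n_1}\mathbb ED_{2^s}\le C\sqrt\delta\;n_1\sqrt{v(n_1)} .$$

Cover the window by a grid of $O(1/\delta)$ integers with spacing at most $\delta n_1$. If $l$ lies between neighboring grid points $l'<l''$, then
$$D_{l''}-\max_{h\le\delta n_1}D_h\ \le\ D_l\ \le\ D_{l'}+\max_{h\le\delta n_1}D_h .$$
Apply (C.3) at the grid points, use the regular variation of $v$, and let $\delta\to0$. We obtain
$$\max_{n_1\le l\le\lambda n_1}\Big|\log\mathbf S_l^2-\log\big(\sigma^2v(n_1)\big)-\theta^*\log(l/n_1)\Big|\xrightarrow{\ \mathbb P\ }0 .$$
By the Cauchy–Schwarz inequality, $|\hat\theta_n-\theta^*|$ is at most this maximum divided by the empirical standard deviation of $\log l$ over the window. The latter converges to the standard deviation of $\log U$ for $U$ uniform on $[1,\lambda]$, which is positive. ∎
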